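# Groups of Five: The Optimal Representative Democracy for Many Close Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representative democracy of Magdon-Ismail and Xia, $n$ voters are split into groups, each group elects one member, and the elected members decide $d$ issues by majority. We ask for the best such system when there are many independent issues and the average competence on each is close to $\frac12$. Groups may have any sizes, and each may use its own selection process. For large $d$ we prove the following.

1. Deciding every issue correctly has a sharp population threshold of order $d\ln d$, with an explicit constant.
2. Above the threshold, if the average competence is $\frac12$, the optimal number of representatives is exactly $2\lceil n/10\rceil-1$. All but at most five groups have exactly five members, whatever the shapes of the competence distributions.
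3. As the average competence rises through a window of width $\Theta(d^{-1/2})$, the optimal size falls one step at a time, at explicit points, until it reaches direct democracy.

## 1 Introduction

Suppose $n$ voters need a legislature that will settle $d$ binary issues, and each voter's competence on each issue is drawn independently from Uniform$[0,1]$. A referendum on any issue is essentially a coin toss. Elections can help, because some voters are better informed than others. But one person must speak for a group on all $d$ issues, and hardly anyone is well informed about all of them.

There are many ways to respond. We could use huge groups to find the rare all-rounders. We could use small groups and rely on numbers. We could also mix sizes, or ask different groups to elect specialists in different issues.

**Key questions.**

1. How many voters are needed before some system gets all $d$ issues right?
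2. Which partition is best when the selection processes are optimized too?

For a single issue, the best group size depends on the competence distribution [10]. We show that with many close issues, the shape of the distributions no longer matters.

### 1.1 Our Contributions

Let $e_K$ be the expected maximum of $K$ independent standard normals. For this summary, suppose competence on every issue has variance $\sigma^2$ and mean $\frac12+b\sigma/\sqrt d$. The formal results allow a different distribution for each issue. Put $\kappa=\max_K (b+e_K)_+^2/K$.

**Theorem 1 (population threshold, informal).** The best achievable success probability jumps from $0$ to $1$ at $n=d\ln d/(2\kappa\sigma^2)$. Beyond this point, every optimal system puts almost all voters in groups whose size attains $\kappa$. That size is $5$ when $-0.07\le b\le0.10$. It is $1$ exactly when $b\ge(1+\sqrt2)/\sqrt\pi$.

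**Theorem 2 and Corollary 1 (exact optimal partition, informal).** When the best size is unique and at least $2$, we also determine how the leftover voters are placed. For $b=0$, the number of groups is the odd integer nearest to $n/5$ (the smaller in a tie), and sizes differ by at most one.

Theorem 2 concerns the exact maximizer of the success probability. The main difficulty is that regrouping a few voters changes the error probability by a relative amount of only about $1/d$, far below the resolution of large deviation estimates. Elections also correlate the issues. We handle both problems by expanding the success probability around an unknown optimum, and then using optimality itself to identify the coefficients.

### 1.2 Related Work and Discussions

The model, the independent-issues setting and the max-sum process are due to Magdon-Ismail and Xia [10]. For one issue, they prove that optimal groups are bounded and, under concavity assumptions, nearly equal. For $d$ issues, they consider equal groups that share a given process. If size $K_*$ yields competence $\frac12+\epsilon$ on every issue, their upper bound on the optimal size is at least of order $K_*\epsilon^{-2}\ln d$. In our setting this is $\Omega(d\ln d)$, while the true size is a constant. They leave group-dependent processes as future work.

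Revel, Lin and Halpern [12] select the most competent voters at large and show, for one issue, that the optimal congress has linear size. Karotkin and Paroush [9] and Arrhenius and Markström [1] study other single-issue tradeoffs between size and competence. Böttcher and Kernell [4] optimize hierarchies whose groups aggregate by majority and do not select a member. Meir, Sandomirskiy and Tennenholtz [11] treat many issues, but their objective is agreement with voters' preferences.

The numerical fact that $e_K^2/K$ peaks at $K=5$ is not new. It gives the most efficient number of offspring in the $(1,\lambda)$ evolution strategy [3, 13]. Our contribution is to prove that this ratio governs all partitions and all selection processes, and to derive the exact optimum.

## 2 Modeling Many Close Issues

We write $+1$ for a correct vote and $-1$ for an incorrect one.

**Definition 1.** The model has three parts.

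- **Voters.** Each voter has competences $p_i\sim f_i$ for $i\le d$, independent across issues and voters. Her *edge vector* $\xi$ has entries $\xi_i=2p_i-1$. Given all competences, votes are independent, and her vote on issue $i$ has mean $\xi_i$.
- **Design.** A design fixes group sizes $K_1,\dots,K_L\ge1$ with sum $n$, and a selection process for each group. A process picks a member using the competences within that group and private randomness.
- **Decision.** Let $X_\ell\in\{\pm1\}^d$ be the votes of representative $\ell$, and let $S=\sum_\ell X_\ell$. The success probability is $R=\mathbb P(S_i>0\text{ for all }i)$.

A design is *optimal* if it maximizes $R$, and $R^*$ denotes the maximum. It is attained, because the processes for a given size form a weak-\* compact set on which the law of the votes is continuous.

**Definition 2 (Close issues).** Let $s_i^2=\operatorname{Var}\xi_i$ and $D=\sum_i s_i^{-2}$. We assume that, for constants $c_0>0$ and $b\in\mathbb R$,
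$$c_0\le s_i^2\le1-c_0\qquad\text{and}\qquad \mathbb E\xi_i=\beta:=b/\sqrt D\qquad\text{for all }i.$$

**Example 1.** If every $f_i$ is Uniform$[0,1]$, then $b=0$ and $D=3d$. Any other fixed density on $[0,1]$ with mean $\frac12$ also satisfies Definition 2 with $b=0$. ∎

Define
$$\kappa=\max_{K\ge1}\frac{(b+e_K)_+^2}{K},\qquad n_0=\frac{2D\ln d}{\kappa},\qquad b_K=\frac{\sqrt K\,(e_{K+1}-e_K)}{\sqrt{K+1}-\sqrt K}-e_K,\qquad b_0=\infty .$$

**Lemma 1 (The best size).** The sequence $e_K$ is strictly concave, and $b_K$ strictly decreases to $-\infty$. Size $k$ attains $\kappa$ if and only if $b_k\le b\le b_{k-1}$. It is the only maximizer when both inequalities are strict.

*Proof.* Let $\Phi$ be the standard normal distribution function. Since $e_{K+1}-e_K=\int\Phi^K(1-\Phi)$, the number $(K+1)(e_{K+1}-e_K)$ is the mean of the Mills ratio $(1-\Phi)/\Phi'$ at the maximum of $K+1$ normals. The Mills ratio strictly decreases, so this number does too.

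It follows that $e_K$ is strictly concave and that the slopes $\sigma_K=(e_{K+1}-e_K)/(\sqrt{K+1}-\sqrt K)$ strictly decrease. Hence $b_K-b_{K+1}=\sqrt{K+1}\,(\sigma_K-\sigma_{K+1})>0$. Also $b_K=O(1)-e_K\to-\infty$. Finally, $(b+e_{K+1})/\sqrt{K+1}-(b+e_K)/\sqrt K$ has the sign of $b_K-b$. ∎

**Notation.** Put $m_\ell=\mathbb EX_\ell$, $M_i=\mathbb ES_i$ and $v_i=\operatorname{Var}S_i=L-\sum_\ell m_{\ell i}^2$. The weights $u_i=1/(Ds_i^2)$ are $\Theta(1/d)$ and sum to $1$. We write $\|a\|$ for the Euclidean norm and $\|a\|_s^2=\sum_i a_i^2s_i^2$, so that $\|\sqrt D\,u\|_s=1$.

All limits are as $d\to\infty$, with $b$, $c_0$ and the $\varepsilon$ of the theorems fixed. They are uniform in $n$, the $f_i$ and the design, so proofs may pass to subsequences of instances. The letters $c,C$ denote positive constants that may change between uses.

Besides the inequalities of Hoeffding and Bernstein, we use four published results.

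- **(A) Kolmogorov's exponential bounds** [14, Theorem 5.2.2]. Let $T$ be a sum of independent $\pm1$ variables, with mean $M$ and variance $v$. If $x\to\infty$ and $x=o(\sqrt v)$, then $\mathbb P(T-M\le-x\sqrt v)=e^{-(1+o(1))x^2/2}$.
- **(B) Newton's inequalities and Darroch's rule** [5, 15]. The mass function of such a $T$ is log-concave on its lattice, and every mode is within $2$ of $M$.
- **(C) Mean central limit theorem** [6]. A sum of independent centered variables $Z_i$ with total variance $v$ is within $L^1$-Wasserstein distance $\sum_i\mathbb E|Z_i|^3/v$ of $N(0,v)$.
- **(D) Zaitsev's coupling** ([16], as stated in [2, (1.1)]). For each $x>0$, a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $3$, can be coupled with a centered Gaussian of the same covariance so that they differ by more than $x$ with probability at most $Ce^{-cx}$.

## 3 Consistent Representative Democracy for Many Issues

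**Theorem 1 (Population threshold).** Fix $\varepsilon\in(0,1)$.

1. If $n\le(1-\varepsilon)n_0$, then $R^*\to0$.
2. If $n\ge(1+\varepsilon)n_0$, then $1-R^*=d^{\,1-(1+o(1))n/n_0}\to0$.
3. If $n\ge(1+\varepsilon)n_0$, every optimal design puts all but $o(n)$ voters in groups whose size attains $\kappa$.

Intuitively, a group of size $K$ can secure an edge of $(b+e_K)/\sqrt D$ on every issue. The squared signal-to-noise ratio of $n/K$ such groups is then $n(b+e_K)^2/(KD)$. We prove the theorem through three lemmas.

**Lemma 2 (What one group can achieve).** Let a group of size $K$ use any process, and let its representative's votes $X$ have mean $m$. For $a\in\mathbb R^d$, let $G_K(a)$ be the expected maximum of $K$ independent copies of $\langle a,\xi-\beta\mathbf 1\rangle$.

1. $\langle a,m-\beta\mathbf 1\rangle\le G_K(a)$, with equality for the process that maximizes $\langle a,\xi\rangle$.
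2. $G_K(a)\le\sqrt{2\ln K}\,\|a\|$, and hence $\|m-\beta\mathbf 1\|^2\le2\ln K$.
3. $|G_K(a)-e_K\|a\|_s|\le2K\|a\|_\infty$.
4. The law of $X$ is at most $K\nu$, where $\nu$ is the product law on $\{\pm1\}^d$ with means $\beta$. For large $d$, each sign pattern on any two issues has probability at least $5^{-K}$.
5. $\sum_{i\ne j}\operatorname{Cov}(X_i,X_j)^2\le CK$.

*Proof.* Part 1 is immediate. Part 2 is the usual maximal inequality from Hoeffding's lemma, applied afterwards with $a=m-\beta\mathbf 1$. For part 3, couple each of the $K$ scores with a normal using (C).

For part 4, let every member cast a hypothetical vote vector. These vectors are independent with law $\nu$, and $X$ is one of them. A union bound gives the first claim. For the second, all members show the given pattern with probability at least $5^{-K}$.

For part 5, the density of $X$ with respect to $\nu$ has squared $L^2(\nu)$ norm at most $K$. The functions $(x_i-\beta)(x_j-\beta)$, $i<j$, are orthogonal with norm at most $1$. By Bessel's inequality, the squares of their expectations under $X$ sum to at most $K$. Each covariance differs from the corresponding expectation by $(m_i-\beta)(m_j-\beta)$, and the squares of these terms sum to at most $(2\ln K)^2$. ∎

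**Lemma 3 (A good design).** If $n\ge d$, some design has $1-R\le d\exp(-(1-o(1))\kappa n/(2D))$.

*Proof.* Let $k$ attain $\kappa$. Form $\lfloor n/k\rfloor$ groups of size $k$, and add the leftover voters to a group that ignores them. By Hoeffding's inequality and a union bound, it suffices to obtain $m_i=(b+e_k+o(1))/\sqrt D$ for all $i$. This is automatic if $k=1$.

For $k\ge2$ we use a weighted and smoothed max-sum process. Give each voter the score $W=\sqrt D\langle u,\xi-\beta\mathbf 1\rangle$, add independent centered normal noise of standard deviation $d^{-1/8}$, and elect the maximizer. Let $\Psi(x)$ be the probability that a voter with $W=x$ wins. The noise ensures $\|\Psi''\|_\infty=O(d^{1/4})$. Expand in the $i$-th summand of $W$, which is $O(d^{-1/2})$, and use $\sqrt D\,u_is_i^2=D^{-1/2}$. This gives
$$m_i-\beta=k\,\mathbb E[(\xi_i-\beta)\Psi(W)]=k\,\mathbb E\Psi'(W)/\sqrt D+O(d^{-3/4}).$$
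So the $m_i$ agree up to $o(d^{-1/2})$. The winner's expected score is $\sqrt D\sum_iu_i(m_i-\beta)$. It equals $G_k(\sqrt Du)+O(d^{-1/8})=e_k+o(1)$, which identifies the common value. ∎

**Lemma 4 (No design does better).** Suppose $n\ge c\,d\ln d$. For any design, let $Q=\frac1L\big(\sum_\ell(b+e_{K_\ell})\big)_+^2$. Then
$$1-R\ge(1-o(1))\frac{\lambda}{1+\lambda}\qquad\text{for some}\quad\lambda\ge d\exp\Big(-\frac Q{2D}-o(n/d)\Big).$$

*Proof.* By Cauchy–Schwarz,
$$Q\le\sum_\ell(b+e_{K_\ell})_+^2\le\kappa n.\tag{1}$$
We distinguish three ranges of $L$.

*Case 1: $L\le n/d^2$.* Let $q=(2/3)^{d/4}$, and take any set of at least $d/4$ issues. With probability at least $(1-q)^{K_\ell}\ge e^{-2qK_\ell}$, no member of group $\ell$ is right on all of them. So some issue in the set satisfies
$$\mathbb P(X_{\ell i}=-1)\ge e^{-2qK_\ell}/d.$$
Thus, for each group, fewer than $d/4$ issues violate this inequality. Some issue therefore satisfies it in at least half the groups, and $1-R\ge d^{-L}e^{-2qn}=e^{-o(n/d)}$. This suffices, since $n\ge d^2$ implies $\ln d=o(n/d)$.

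*Case 2: $n/d^2<L\le d/\ln^2d$.* Here $n\le d^3$ and $\beta\sqrt L\to0$. So $L$ votes drawn from $\nu$ get a given issue right with probability at most $\frac12+o(1)$, independently across issues. Lemma 2(4) gives $R\le n^L(\frac12+o(1))^d\to0$.

*Case 3: $L>\max\{n/d^2,\ d/\ln^2d\}$.* Fix $\delta\in(0,1)$, and put $y=\sqrt{n/d}$ and $x=\sqrt{Q/D}+\delta y$. Then $x\to\infty$ and $x=O(y)$.

Lemma 2(2,3) gives $G_K(\sqrt Du)\le e_K+o(1)\sqrt K$, uniformly in $K$. Since $\sum_\ell\sqrt{K_\ell}\le\sqrt{Ln}$,
$$\sum_iu_iM_i/\sqrt L\le\sqrt{Q/D}+o(y).$$
If some $M_i<-\delta y\sqrt L$, Chebyshev's inequality gives $R\to0$ and we are done. Otherwise, apply Markov's inequality with weights $u_i$ to the nonnegative numbers $M_i/\sqrt L+\delta y$. It shows that $J=\{i:M_i\le x\sqrt L\}$ has at least $c_\delta d$ elements, for a constant $c_\delta>0$.

By Lemma 2(2) and Jensen's inequality, $\sum_i(L-v_i)=\sum_\ell\|m_\ell\|^2=O(L\ln d)$. After deleting $o(d)$ issues from $J$, we may assume $L-v_i\le L/\sqrt d$ on $J$. Put $x'=x(1-d^{-1/2})^{-1/2}$. For $i\in J$, the event $A_i=\{S_i-M_i\le-x'\sqrt{v_i}\}$ implies failure.

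Suppose first that $n/(d\ln d)\to\infty$, and take any $i\in J$. Since $M_i^2\le L(L-v_i)$, we have $M_i/\sqrt{v_i}\le\min\{x',\,2d^{-1/4}\sqrt L\}$. Applying (A) at this minimum gives $1-R\ge e^{-(1+o(1))x^2/2}$. The factor $d$ is again absorbed by $e^{o(n/d)}$.

Suppose instead that $n=O(d\ln d)$, so $x'=O(\sqrt{\ln d})$. Lemma 2(5) and Cauchy–Schwarz give, for every design,
$$\sum_{i\ne j}\operatorname{Cov}(S_i,S_j)^2\le CLn.\tag{2}$$
Here $n/L=O(\ln^3d)$. Deleting $o(d)$ more issues therefore leaves all correlations within $J$ of size $O(d^{-1/4})$.

Apply (D) at distance $\ln^2d$. After standardization this distance is $o(1/x')$, and the exceptional probability is smaller than every power of $d$. A standard bivariate normal density with correlation $\rho$ is, at the point $g$, at most $(2\pi\sqrt{1-\rho^2})^{-1}e^{-\|g\|^2/(2+2|\rho|)}$. Since $\rho x'^2\to0$, we obtain, for distinct $i,j\in J$,
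$$\mathbb P(A_i)=(1+o(1))\Phi(-x'),\qquad\mathbb P(A_i\cap A_j)\le(1+o(1))\Phi(-x')^2.$$
The second moment method gives $1-R\ge(1-o(1))\lambda/(1+\lambda)$, with $\lambda=|J|\Phi(-x')=d\,e^{-(1+o(1))x^2/2}$.

In both subcases $x^2/2\le Q/(2D)+C\delta n/d$, and $\delta$ was arbitrary. ∎

*Proof of Theorem 1.* Extra voters can be ignored, so $R^*$ is nondecreasing in $n$. For part 1 we may therefore take $n=\lfloor(1-\varepsilon)n_0\rfloor$. Then (1) gives $\lambda\ge d^{\varepsilon-o(1)}$ in Lemma 4.

Part 2 follows from Lemmas 3 and 4 and (1). The same lemmas force $Q\ge(1-o(1))\kappa n$ in an optimal design. Since $(b+e_K)_+^2/K\to0$, every size that does not attain $\kappa$ has $(b+e_K)_+^2\le(\kappa-c)K$. Part 3 now follows from (1). ∎

## 4 The Exact Optimal Partition

Fix $k\ge2$ and $b\in(b_k,b_{k-1})$. Define the *loss* of size $K$ by
$$\gamma_K=(b+e_k)\frac{K+k}{2k}-(b+e_K).$$
The loss is strictly convex, and $\gamma_k=0$. It is positive for $K\ne k$, because $(K+k)/(2k)>\sqrt{K/k}$.

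**Theorem 2 (Exact optimal partition).** For every $\varepsilon>0$ there is $d_0=d_0(b,c_0,\varepsilon)$ such that the following holds for all $d\ge d_0$ and $n\ge(1+\varepsilon)n_0$. Let $g\in\{0,\dots,2k-1\}$ be the residue of $n-k$ modulo $2k$. In every optimal design, all groups have size $k$ except for either

- exactly $g$ groups of size $k+1$, or
- exactly $2k-g$ groups of size $k-1$.

The first alternative holds if $g\gamma_{k+1}<(2k-g)\gamma_{k-1}$. The second holds if $g\gamma_{k+1}>(2k-g)\gamma_{k-1}$.

*Proof.* We take any sequence of optimal designs with $d\to\infty$ and $n\ge(1+\varepsilon)n_0$, and show that the conclusion eventually holds. The proof uses four lemmas.

The number of groups is odd. Otherwise, merge one group into another, which ignores its new members. For even $L$, success means that all $S_i\ge2$, so it survives the loss of one vote. With positive probability the change also turns a tie on every issue into a success, contradicting optimality.

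Put $t=d^{-1/2}$, $\Lambda=\kappa n/(2D)$ and $F=1-R^*$. Theorem 1 and Lemma 2(4) give
$$L\sim\frac nk,\quad\sum_{\ell:K_\ell\ne k}K_\ell=o(L),\quad v_i=\Theta(L),\quad\ln d\le\Lambda=\Theta(t^2L),\quad F\le e^{-c\Lambda},\quad t^2F=e^{-\Lambda+o(\Lambda)}.$$
In particular, $\sum_i(L-v_i)=O(L)$ by Lemma 2(2).

Let $z_i=M_i/\sqrt{v_i}$, $\theta_i=M_i/v_i$ and $h_i=\mathbb P(S_i\le0)$. Since $h_i\le F$, (A) gives $z_i\ge c\sqrt\Lambda$ for every $i$. Call issue $i$ *live* if $z_i\le3\sqrt{2\Lambda}$. By (A),

- a live issue has $\theta_i=\Theta(t)$ and $h_i=e^{-z_i^2/2+o(\Lambda)}$;
- any other issue has $\mathbb P(S_i\le9k)\le e^{-8\Lambda}$.

**Lemma 5 (Ratios of point probabilities).** Let $T$ be a sum of independent $\pm1$ variables with mean $M$ and variance $v$. If $x\pm1$ have the parity of $T$ and $|M-x|+3=o(v)$, then
$$\ln\frac{\mathbb P(T=x+1)}{\mathbb P(T=x-1)}=\frac{2(M-x)}v+O\Big(\frac{(M-x)^2}{v^2}+\frac1v\Big).$$

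*Proof.* Tilting by $e^{-\theta T}$ gives another such sum. Its variance is $ve^{O(|\theta|)}$, so its mean is $M-\theta ve^{O(|\theta|)}$. Hence there are tilts $\theta_\pm$ with means $x\pm3$, and both equal $(M-x)/v$ up to the stated error. By (B), the value $x+1$ is at least as likely as $x-1$ under $\theta_+$, and at most as likely under $\theta_-$. The logarithm therefore lies between $2\theta_+$ and $2\theta_-$. ∎

**Lemma 6 (Two issues are rarely in danger together).** We have $\sum_ih_i\le2F$ and $\sum_{i\ne j}\mathbb P(S_i\le9k,\ S_j\le9k)=o(F)$.

*Proof.* Call the summand $P_{ij}$. Pairs containing a non-live issue contribute $O(d^2e^{-8\Lambda})=o(F)$.

For live $i,j$, let $\rho$ be the positive part of the correlation of $S_i$ and $S_j$. By Lemma 2(4), $S_i/\sqrt{v_i}-S_j/\sqrt{v_j}$ has variance at least $c$, so $\rho\le1-c$. The sum $\theta_i(S_i-M_i)+\theta_j(S_j-M_j)$ has independent terms of size $O(t)$ and variance at most $(1+\rho)(z_i^2+z_j^2)$. On the event in question, it is at most $-(z_i^2+z_j^2)+o(1)$. Bernstein's inequality gives
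$$P_{ij}\le(h_ih_j)^{1/(1+\rho)}e^{o(\Lambda)}.$$
By (2), only $O(\ln^2d)$ pairs have $\rho>1/\ln d$. Together they contribute at most $F^{1+c}e^{o(\Lambda)}=o(F)$. Thus, for every set $J$ of issues,
$$\sum_{i\ne j\in J}P_{ij}\le\Big(\sum_{i\in J}h_i\Big)^2e^{o(\Lambda)}+o(F).\tag{3}$$
If $\sum_ih_i>2F$, choose $J$ with $2F\le\sum_Jh_i\le3F$. Bonferroni's inequality and (3) give $F\ge2F-o(F)$, a contradiction. Now apply (3) to the set of all issues. ∎

For live $i$, define the *pivotal probability*
$$w_i=\mathbb P(S_i=1,\ S_j>0\text{ for all }j\ne i).$$
Set $w_i=0$ for the other issues, and let $N=\|w\|_s$ and $\tau=\sum_i\theta_iw_i$.

An *exchange* replaces $r$ groups by $r'$ groups on the same voters, with any new processes, where $r,r'\le4k$ and $r\equiv r'\pmod2$. Let $Y$ and $Y'$ be the old and new vote totals of these groups, and let $\Delta=\mathbb EY'-\mathbb EY$.

**Lemma 7 (Effect of an exchange).** Suppose $\|\Delta\|=O(1)$. Suppose also that all the groups involved have bounded size, except possibly one old group and one new group. Then the new success probability $R'$ satisfies, uniformly,
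$$2(R'-R^*)=\langle w,\Delta\rangle-\tfrac12(r'-r)\tau+o(N).$$

*Proof.* Let $T=S-Y$, which is independent of $Y$ and $Y'$. Call issue $i$ *tight* if $|T_i|\le5k$, and let $E_i=\{T_j>5k\text{ for all }j\ne i\}$. Note that $T_i\le5k$ implies $S_i\le9k$. Below, $i$ ranges over live issues and $x$ over integers with the parity of $T_i$.

*Step 1: error terms.* Condition on the competences of the untouched representatives. The coordinates of $T$ become independent sums of $\pm1$ variables. A representative of a group of size $k$ contributes $1-\xi_i^2$ to the conditional variance of $T_i$. This has expectation at least $c$, because it is at least the minimum of $k$ independent variables in $[0,1]$ with mean $1-s_i^2-\beta^2\ge c_0/2$.

By Hoeffding's inequality, outside an event of probability $e^{-5\Lambda}$, every live $T_i$ has conditional mean $O(tL)$ and conditional variance at least $cL$. Lemma 5 then shows that its neighboring point probabilities in $[-1/t,1/t]$ have ratio $1+O(t)$. In particular, all $\Theta(1/t)$ of them are comparable. Hence, for bounded $x$ and any event $A$ determined by the other coordinates of $T$,
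$$\mathbb P(T_i=x+2,\,A)=(1+O(t))\,\mathbb P(T_i=x,\,A)+O(e^{-5\Lambda}),\tag{4}$$
$$\mathbb P(i\text{ tight},\,A)\le Ct\,\mathbb P(T_i\le5k,\,A)+e^{-5\Lambda}.\tag{5}$$
Define
$$\eta_i=t\,\mathbb P(i\text{ tight},\,E_i^c)+\mathbb P(i\text{ and another issue are tight})+e^{-5\Lambda}.$$
Apply (5) once to the first term, and twice to each live pair in the second. Pairs with a non-live issue contribute $O(d^2e^{-8\Lambda})$. Lemma 6 then gives $\sum_i\eta_i=o(t^2F)$.

Next we bound $w$ from below. Lemma 5 gives $\mathbb P(S_i=-1)\le e^{-ct}\,\mathbb P(S_i=1)$. By log-concavity the lower tail decays geometrically, so
$$t\,h_i\le C\,\mathbb P(S_i=1)\le C(w_i+\eta_i/t).$$
Summing gives $\|w\|_1\ge ctF$, and so $\|w\|\ge t\|w\|_1\ge ct^2F$. Therefore
$$\sum_i(t^2w_i+\eta_i)=o(N).\tag{6}$$

*Step 2: one issue.* For $|x|\le5k$, let $q_i(x)=\mathbb P(T_i=x,\,E_i)$. We have $w_i=\sum_xq_i(x)\,\mathbb P(Y_i=1-x)+O(\eta_i)$. So (4) gives
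$$q_i(x)=(1+O(t))w_i+O(\eta_i).$$
Now write $q_i(x)=\mathbb P(T_i=x)-\mathbb P(T_i=x,\,E_i^c)$. The second term is at most $\eta_i/t$, and we apply (4) to it. We apply Lemma 5 to the first term, noting that $T_i$ has mean $M_i+O(1)$ and variance $v_i+O(1)$, and that $1/L=O(t^2)$. This yields
$$q_i(x+2)-q_i(x)=(2\theta_i+O(t^2))\,\mathbb P(T_i=x)+O(\eta_i)=2\theta_iw_i+O(t^2w_i+\eta_i).$$
Hence $q_i(x)=\alpha_i+\theta_iw_ix+O(t^2w_i+\eta_i)$, where $\alpha_i=w_i+O(tw_i+\eta_i)$.

For $|y|\le4k$ with $y\equiv r\pmod 2$, let $\psi_i(y)=\mathbb P(i\text{ tight},\,E_i,\,T_i+y>0)$. Since $T_i+y$ is odd, $\psi_i(y+2)-\psi_i(y)=q_i(-1-y)$. Summing these differences,
$$2\psi_i(y)=\text{const}_i+\alpha_iy-\tfrac12\theta_iw_iy^2+O(t^2w_i+\eta_i).$$

*Step 3: all issues.* The exchange can matter only when some issue is tight. The probability that two issues are tight, or that a non-live issue is tight, is $o(N)$. Thus
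$$R'-R^*=\sum_i\mathbb E[\psi_i(Y_i')-\psi_i(Y_i)]+o(N).$$
By (6), the remainders sum to $o(N)$ and $\|\alpha-w\|=o(N)$. So the linear terms contribute $\langle w,\Delta\rangle+o(N)$ to $2(R'-R^*)$.

For the quadratic terms, $\mathbb EY_i^2=r+\sum_{\ell\ne\ell'}m_{\ell i}m_{\ell'i}$, where the sum is over pairs of old groups. Each pair contains a group of bounded size, so
$$\sum_i\theta_iw_i|m_{\ell i}m_{\ell'i}|\le Ct\|w\|\min\{\|m_\ell\|,\|m_{\ell'}\|\}=o(N).$$
The same holds for $Y'$, which proves the lemma. ∎

We do not know $w$ explicitly, but optimality determines the three things we need about it.

**Lemma 8 (No issue dominates).** We have $\|w\|_\infty=o(N)$, $\ \beta\|w\|_1=(b+o(1))N$, and $\tau=(b+e_k+o(1))N$.

*Proof.* Changing one group's process cannot increase $R^*$. By Lemmas 7 and 2(1), groups of bounded size therefore satisfy, uniformly,
$$\langle w,m_\ell-\beta\mathbf 1\rangle=G_{K_\ell}(w)-o(N).\tag{7}$$

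Suppose that, along a subsequence, some $w_i\ge\delta N$ for a constant $\delta>0$. Let $w^-$ be $w$ with coordinate $i$ set to zero. In a group of size $k$, the scores $\langle w^-,\xi-\beta\mathbf 1\rangle/N$ are i.i.d. and centered, with variance at most $1$. So some interval of length $\delta c_0/4$ contains all $k$ of them with probability at least $c$.

Condition on these scores. Let $U_1\ge U_2$ be the top two, held by voters with edge vectors $\xi$ and $\xi'$. Restoring coordinate $i$ and choosing the better of these two voters gives expected score
$$U_1+\mathbb E\Big(\frac{w_i}N(\xi_i'-\xi_i)-(U_1-U_2)\Big)_+\ \ge\ U_1+\Big(\frac{\delta c_0}2-(U_1-U_2)\Big)_+ .$$
Here we used $\mathbb E(\xi_i'-\xi_i)_+\ge\frac14\mathbb E(\xi_i'-\xi_i)^2=s_i^2/2$. It follows that $G_k(w)-G_k(w^-)\ge cN$.

By (7) and Lemma 2(1), every group of size $k$ then has $w_i(m_{\ell i}-\beta)\ge cN$. Since $w_i=O(N)$, this gives $M_i\ge cL$. But $i$ is live, so $M_i=O(tL)$. This contradiction proves the first claim.

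Lemma 2(3) now gives $G_K(w)=(e_K+o(1))N$ for each fixed $K$. Sum (7) over the groups of size $k$, and bound the other groups by Lemma 2(2), to get
$$\sum_\ell\langle w,m_\ell-\beta\mathbf 1\rangle=(e_k+o(1))NL.\tag{8}$$

For the second claim, recall that $\sum_ih_i\le2F$. So all but $d/\ln d$ issues have $h_i\le 2t^2F\ln d=e^{-\Lambda+o(\Lambda)}$, and hence $z_i\ge(1-o(1))\sqrt{2\Lambda}$. All but $o(d)$ issues have $v_i\sim L$, and every $M_i$ is positive. Therefore $\sqrt D\sum_iu_iM_i\ge(b+e_k-o(1))L$.

Let $a=\sqrt Du+w/N$. Combining the last bound with (8),
$$\sum_\ell\langle a,m_\ell-\beta\mathbf 1\rangle\ge(2e_k-o(1))L.$$
By Lemma 2, the left side is at most $(e_k\|a\|_s+o(1))L$. Since $e_k>0$ and $\|a\|_s\le2$, we conclude that $\|a\|_s\to2$. But $\|a\|_s^2=2+2\|w\|_1/(\sqrt DN)$. Thus $\|w\|_1\sim\sqrt DN$, which gives the second claim.

Finally, $\sum_i(L-v_i)=O(L)$ gives $\tau=\sum_iw_iM_i/L+O(t\|w\|_\infty)$. The third claim follows from (8) and the second claim. ∎

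We can now finish the proof of Theorem 2. Consider an exchange among groups of bounded size, in which each new group maximizes $\langle w,\xi\rangle$. By (7) and Lemma 8, each old or new group of size $K$ has $\langle w,m\rangle=(b+e_K+o(1))N$. The number of voters is unchanged, so Lemma 7 becomes
$$\frac{2(R'-R^*)}N=\sum_{\text{old}}\gamma_K-\sum_{\text{new}}\gamma_K+o(1).\tag{9}$$
Under any fixed bound on sizes, there are finitely many patterns of old and new sizes. So for large $d$, no such exchange can lower the total loss.

*Sizes are bounded.* In a group of size $K>k$, some member is elected with probability at most $1/K$. Move her to a group of size $k$, which then maximizes $\langle w,\xi\rangle$. Her old group runs its old process with a simulated voter in her place, and elects a fixed real member whenever the simulated voter wins.

By Cauchy–Schwarz, this changes the old group's $\langle a,m\rangle$ by at most $\sqrt{2/K}\,\|a\|_s$, for every $a$. Thus $\|\Delta\|=O(1)$, and Lemma 7 gives
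$$2(R'-R^*)/N\ge e_{k+1}-e_k-\sqrt{2/K}-o(1).$$
Optimality therefore bounds $K$ by a constant.

*Sizes are nearly equal.* If two sizes differ by at least $2$, moving one voter lowers the loss by strict convexity. So all sizes lie in $\{k,k+1\}$, or all lie in $\{k-1,k\}$.

*Few groups are exceptional.* Any $2k$ groups of size $k\pm1$ can be exchanged for $2(k\pm1)$ groups of size $k$, which lowers the loss. Hence $|n-kL|<2k$. Since $L$ is odd, $n-kL\equiv g\pmod{2k}$. This leaves only the two alternatives in the statement.

One exchange converts either alternative into the other. Indeed, $g$ groups of size $k+1$ and $2k-2$ groups of size $k$ hold as many voters as $2k-g$ groups of size $k-1$ and $2g$ groups of size $k$. By (9), an alternative with strictly larger loss is not optimal. ∎

### 4.1 Numerical Example: Average Competence One Half

The tabulated values of $e_K$ [7] give the following transition points.

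| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $e_K$ | 0 | 0.56419 | 0.84628 | 1.02938 | 1.16296 | 1.26721 |
| $e_K^2/K$ | 0 | 0.1592 | 0.2387 | 0.2649 | **0.2705** | 0.2676 |
| $b_K$ | 1.362 | 0.691 | 0.337 | 0.102 | −0.071 | |

Since $e_2=1/\sqrt\pi$, the transition to direct democracy is at $b_1=(1+\sqrt2)/\sqrt\pi$.

**Corollary 1 (Groups of five).** Suppose every $f_i$ has mean $\frac12$, $d\ge d_0(c_0,\varepsilon)$ and $n\ge(1+\varepsilon)\,10D\ln d/e_5^2$. Then every optimal design has exactly $2\lceil n/10\rceil-1$ groups. Their sizes differ by at most one, and at most five of them have a size other than five.

*Proof.* Since $b_5<0<b_4$, we have $k=5$. The losses are $\gamma_4=0.9e_5-e_4\approx0.01729$ and $\gamma_6=1.1e_5-e_6\approx0.01205$. So $g\gamma_6<(10-g)\gamma_4$ for $g\le5$, and the reverse strict inequality holds for $g\ge6$. By Theorem 2, $L$ is the odd integer with $-4\le n-5L\le5$. ∎

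For the uniform voters of the introduction, the threshold is $n_0\approx22.2\,d\ln d$.

## 5 Summary and Future Work

For many independent close issues, we found the population at which a representative democracy starts to succeed, and the optimal group size beyond that point. At average competence $\frac12$, the exact optimal partition depends on $n$ alone and consists almost entirely of groups of five.

Our proof gives no explicit value of $d_0$, so it would be useful to know how many issues the rule needs in practice. For $b\ge b_1$, and at the transition points $b_K$, we determine the partition only up to $o(n)$ voters and the choice between tied sizes. It also remains open how much correlation between issues the rule tolerates, and what changes when a group can see whom the other groups have elected.

## References

1. G. Arrhenius and K. Markström. More, better or different? Trade-offs between group size and competence development in jury theorems. arXiv:2404.09523, 2024.
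2. P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series* 51:155–172, 2006.
3. H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.
4. L. Böttcher and G. Kernell. Tradeoffs in hierarchical voting systems. arXiv:2110.02298, 2021.
5. J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35:1317–1321, 1964.
6. L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38:1672–1689, 2010.
7. H. L. Harter. Expected values of normal order statistics. *Biometrika* 48:151–165, 1961.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.
9. D. Karotkin and J. Paroush. Optimum committee size: Quality-versus-quantity dilemma. *Social Choice and Welfare* 20:429–441, 2003.
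10. M. Magdon-Ismail and L. Xia. A mathematical model for optimal decisions in a representative democracy. arXiv:1807.06157, 2018.
11. R. Meir, F. Sandomirskiy and M. Tennenholtz. Representative committees of peers. arXiv:2006.07837, 2020.
12. M. Revel, T. Lin and D. Halpern. The optimal size of an epistemic congress. arXiv:2107.01042, 2021.
13. H.-P. Schwefel. *Numerical Optimization of Computer Models*. Wiley, 1981.
14. W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.
15. W. Tang and F. Tang. The Poisson binomial distribution – old & new. arXiv:1908.10024, 2019.
16. A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74:535–566, 1987.
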